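# A Sharp Threshold for Agglomerating Local Communities in Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Worrell and Lamperski cluster training data from two $\tau$-separated, $L$-Lipschitz sources by detecting communities locally and then agglomerating them. They ask for a better agglomeration method, in particular one that exploits labels. We determine how well any method can do. We take $n$ uniform features in $[0,1]^m$, Gaussian noise of variance $\sigma^2$, source probabilities that depend arbitrarily on the feature, and $\ell$ revealed labels. The parameters $(L,\tau,\sigma)$ are known, $m$ and $s=\tau/\sigma$ are fixed, and $\ell+1=o(\min\{n,(L/\tau)^m\})$. For $m=1$, the minimax agreement with the ground truth jumps from $1/2$ (guessing) to $\Phi(s/2)$ (the worst-case value when the sources are known) at
$$n^*=\frac{L}{\tau I(s)}\log\frac{L}{\tau(\ell+1)}.$$
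Here $I(s)$ is an explicit integral of relative entropies, with $I(s)\sim s^4/240$ as $s\to0$ and $I(s)\sim s^2/48$ as $s\to\infty$. Local communities can be found as soon as $n\gg L/\tau$, so the logarithm is the price of agglomeration alone. It disappears if $m\ge2$, or if both source probabilities are bounded below. In those cases the value $\Phi(s/2)$ is attained if and only if $n\gg(L/\tau)^m$.

## 1 Introduction

Suppose that each response in a training set comes from one of two latent *sources*, which are Lipschitz functions of the features and stay a fixed distance apart. Worrell and Lamperski [14] show that the sources then form *locally distinguishable* communities in a similarity graph of the data. Their algorithm partitions small neighborhoods separately and agglomerates the results. They prove almost exact recovery in a block model whose labels are fair coins, independent of the attributes.

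Their local distinguishability result needs no such independence, and their real data lacks it. In their car dataset, very light and very heavy cars typically come from a single source, and that is where the algorithm fails [14, Section 8.3]. They name better agglomeration as the most important direction for future work, and suggest using labeled points for it [14, Section 9].

We find the limit of such improvements for training data. The obstruction is the following.

**The hidden switch.** Where only one source is present, the responses follow a single curve, and nothing nearby reveals which source it is. The sources can exchange roles over a short interval while the responses appear to follow the same curve. An algorithm that misses the exchange mislabels everything up to the next one.

We compute the least statistical evidence that such an exchange must leave. With one feature, as in all experiments of [14], this quantity gives an all-or-nothing threshold with an exact constant. It also gives the exact first-order tradeoff between labeled and unlabeled data.

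The lower bound covers every algorithm, including those that use a similarity graph and those that choose adaptively which points to label. The matching algorithm reads the responses themselves and uses labels of random points. It is designed to reach the threshold, not to be practical. We make no claim about the block model of [14].

### 1.1 Organization

Section 2 explains the main ideas and reviews related work. Section 3 states the model and the results. Section 4 constructs the hard instances. Sections 5, 6 and 7 treat local community detection, switch detection and agglomeration. Section 8 lists open questions. Proofs are in the appendices.

## 2 Motivation and related work

### 2.1 Hiding a switch of source

**Example 2.1.** Let all responses come from the upper source, which follows a curve $g$. On an interval of length $\tau/(2L)$, let $g$ descend with slope $-L$ while both sources climb with slope $L$. The upper source leaves $g$, and at the end of the interval the lower source arrives on it.

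Meanwhile, move the probability gradually from the upper source to the lower one. This can be done so that the mean response stays exactly on $g$. The leading trace of the switch is then an excess variance of at most $\tau^2/4$. The relative entropy per observation is of order $s^4$ for small $s$, whereas an abrupt switch costs order $s^2$. □

### 2.2 Schematic of the algorithm

For one feature, the algorithm has four steps.

1. Scan short windows, and flag those that no single Lipschitz curve explains.
2. Fit two sources in each flagged window, using fresh data. Both sources are present there, so the fit reveals which is the upper one.
3. Extend these labels across the unflagged windows.
4. Use the revealed labels to align distant parts of the feature space.

Step 1 must detect a typical switch while raising no false flag over a long stretch. This requirement determines the threshold.

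### 2.3 Related work

**Mixtures of regressions.** Huang, Li and Wang [9] study nonparametric mixtures of regressions with feature-dependent weights, and prove consistency and asymptotic normality at a fixed feature. Aragam and Yang [2] prove uniform consistency for constant, distinct weights that are bounded below. They also show that label switching between crossing curves with equal weights prevents it. Our curves never cross, and the difficulty comes from weights that vanish. These works give no sample-size threshold for clustering, and we know of none for the present model. Our local fit is a minimum distance estimator, an idea that goes back to Deely and Kruse [5].

**Nonparametric testing.** Hiding one bump among many locations, and obtaining the exact constant from an extremal shape, is the method of Lepski and Tsybakov [10] and Dümbgen and Spokoiny [7]. We borrow it for the lower bound. Here the extremal object is a path of mixtures, and it must be optimal against arbitrary weights and unbounded gaps between the sources. Our test scores come from information projections [4].

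**Agglomeration and labels.** Mukherjee, Sarkar and Bickel [12] stitch together clusterings of subgraphs. Sharp thresholds are known for geometric block models with labels independent of positions; see [8]. The contrast between one and several dimensions is familiar from synchronization on grids [1], and for $m\ge2$ we use a standard Peierls argument. Using labels only to name clusters found from unlabeled data is an idea of Castelli and Cover [3].

## 3 The two-source model

Put $M=L/\tau$ and $s=\tau/\sigma$. Multiply the features by $M$ and divide the responses by $\tau$. The feature space becomes $X=[0,M]^m$, and $N=n/M^m$ is the number of points per unit volume. Let $\varphi_a$ and $\Phi_a$ be the density and distribution function of $\mathcal N(a,s^{-2})$, and let $\Phi$ be the standard normal distribution function.

**Instances.** An instance consists of $1$-Lipschitz sources $f_+,f_-:X\to\mathbb R$ with $f_+-f_-\ge1$, and measurable weights $\pi_+,\pi_-\ge0$ with $\pi_++\pi_-=1$. The triples $(x_i,z_i,y_i)$, $i\in[n]$, are independent. The feature $x_i$ is uniform on $X$, the label $z_i$ equals $\pm1$ with probability $\pi_\pm(x_i)$, and $y_i$ has density $\varphi_{f_{z_i}(x_i)}$.

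**Recovery.** An algorithm knows $(M,s)$, sees $D=(x_i,y_i)_{i\in[n]}$, and may query $\ell\ge0$ labels adaptively. It outputs $\hat z\in\{\pm1\}^n$. The agreement of [14] and its minimax value are
$$A=\frac12+\frac1{2n}\Big|\sum_i\hat z_iz_i\Big|,\qquad \mathcal A=\sup_{\text{algorithms}}\ \inf_{\text{instances}}\mathbb EA .$$
All limits are along a sequence with $m$ and $s$ fixed and
$$\ell+1=o(\min\{n,M^m\}).\tag{1}$$
Every $o(1)$ in our upper bounds is uniform over instances.

**The switching cost.** For $t,w\in[0,1]$ let $p_{t,w}=w\varphi_t+(1-w)\varphi_{t-1}$, and define
$$\kappa(t)=\min_{w\in[0,1]}\mathrm{KL}(p_{t,w}\,\|\,\varphi_0),\qquad I=I(s)=\frac12\int_0^1\kappa(t)\,dt .$$
Lemma A.1 shows that $I>0$, and that the minimizer $w(t)$ is unique and continuous with $w(0)=1$ and $w(1)=0$.

### 3.1 Threshold results

**Theorem 3.1.** *Let $m=1$ and assume (1). Put $\Lambda=\log(M/(\ell+1))$ and $n^*=M\Lambda/I(s)$.*

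1. *If $\limsup n/n^*<1$, then $\mathcal A\to1/2$.*
2. *If $\liminf n/n^*>1$, then $\mathcal A\to\Phi(s/2)$. The labels of the first $\ell$ points suffice.*

*Proof.* See Appendices B and E. □

For example, let $n\sim\lambda M\log M$ and $\ell+1=M^{\beta+o(1)}$ with $0\le\beta<1$. The phase boundary is the line $\lambda I(s)+\beta=1$. Thus each additional $M/I(s)$ unlabeled points divide the number of labels needed by $e$, to first order in the exponent.

**Proposition 3.2.** *As $s\to0$, $I(s)=s^4/240+O(s^5)$. For every $s$, $\ s^2/48-\frac12\log2\le I(s)\le s^2/48$.*

*Proof.* See Appendix A. □

Without labels and for weakly separated sources, the threshold is therefore about $240\,L\sigma^4\tau^{-5}\log(L/\tau)$. The next theorem shows that the logarithm requires both one dimension and weights that may vanish.

**Theorem 3.3.** *Assume (1). Suppose that $m\ge2$, or that $m=1$ and instances are restricted to $\pi_\pm\ge c_0$ for a fixed $c_0\in(0,1/2]$. Then $\mathcal A\to\Phi(s/2)$ if and only if $N\to\infty$.*

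*Proof.* See Appendices B and E. □

## 4 Constructing hard instances

All of our lower bounds use the following lemma.

**Lemma 4.1.** *Draw the instance at random. Suppose that $X$ is partitioned into regions of probability at most $q$, and that the restrictions of the instance to the regions are independent. Let $\beta_i=\mathbb E[z_i\mid D]$. Every algorithm satisfies*
$$\mathbb EA\le\frac12+\frac12\mathbb E|\beta_1|+\frac{1+\sqrt\ell}{2}\sqrt{q+1/n}.$$

*Proof.* See Appendix B. □

Take $f_\pm=\pm1/2$, $\pi_\pm=1/2$ and arbitrarily small regions. Then $\frac12+\frac12\mathbb E|\beta_1|=\Phi(s/2)$, so
$$\limsup\mathcal A\le\Phi(s/2).\tag{2}$$

**The hidden-switch instances.** Let $m=1$, $g_0(x)=\operatorname{dist}(x,\mathbb Z)$, $R=\lfloor e^\Lambda/\Lambda\rfloor$ and $K=\lfloor R/\Lambda\rfloor$. Cut $[0,M]$ into consecutive segments of length $R$ and a shorter remainder. For each segment, independently, draw a fair sign $b$ and uniform $a,a'\in\{0,\dots,K-1\}$. Measuring position from the left end of the segment, define $u$ as follows.

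- If $b=+1$, then $u=0$ on the segment.
- If $b=-1$, then $u$ rises linearly from $0$ to $1$ on the slot $[a+\frac12,a+1]$. It falls linearly back to $0$ on the slot $[R-K+a',R-K+a'+\frac12]$, and is constant elsewhere.

Put $u=0$ on the remainder, and set
$$f_+=g_0+u,\qquad f_-=g_0+u-1,\qquad \pi_+=w(u).$$
The slope of $g_0$ is $-1$ where $u'=2$ and $+1$ where $u'=-2$, so the sources are $1$-Lipschitz.

The residual $y-g_0(x)$ has density $p_{u,w(u)}$, which equals $\varphi_0$ outside the two slots. On the *core* $[K,R-K]$ of a segment, every label equals $b$. The cores have total probability $1-o(1)$. An observer who knew the instance would therefore reach agreement $1-o(1)$. These instances satisfy the assumptions of [14, Proposition 2.1], so their communities are locally distinguishable.

## 5 Local community detection

Fix a level $0<\rho\le1/10$. We choose $\eta$ from the next lemma.

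**Lemma 5.1.** *There is $\eta\in(0,\rho)$ with the following property. Let $\mu,\nu$ be probability measures on $\mathbb R$ such that the distribution functions of $\mu*\varphi_0$ and $\nu*\varphi_0$ are uniformly within $5\eta$. If $\mu(\{a\})\ge\rho$, then $\nu((a-\rho,a+\rho))>0$.*

*Proof.* See Appendix C. □

**Cells and profiles.** Fix $h\le\eta/(m\max\{s,2\})$ with $1/h$ an integer. *Cells* are the cubes of the grid $h\mathbb Z^m$ that lie in $X$, and a *window* is a box made of cells. A *profile* on a window maps its cells to $h\mathbb Z$ and changes by at most $h$ between cells that share a facet.

For a cell $c$ with center $x_c$, put $f_\pm(c)=h\lfloor f_\pm(x_c)/h\rfloor$, and let $\pi_\pm(c)$ be the average of $\pi_\pm$ over $c$. The rounded sources are profiles, and they satisfy $f_+(c)-f_-(c)\ge1$. Also $|f_\pm(x)-f_\pm(c)|\le2mh$ on $c$. Hence the distribution function $F_c$ of $y$ given $x\in c$ satisfies
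$$\Big\|F_c-\sum_{j=\pm}\pi_j(c)\Phi_{f_j(c)}\Big\|_\infty\le smh\le\eta.\tag{3}$$
Source $j$ is *present* in $c$ if $\pi_j(c)\ge\rho$. A window is *mixed* if each source is present in at least one of its cells.

**The local fit.** Let $\hat F_c$ be the empirical version of $F_c$. A *fit* on a window $W$ consists of profiles $g_\pm$ with $g_+-g_-\ge1$ and rational probability weights $\hat\pi_\pm(c)$ such that
$$\Big\|\hat F_c-\sum_j\hat\pi_j(c)\Phi_{g_j(c)}\Big\|_\infty\le3\eta\quad\text{for all }c\subseteq W.$$
Take the first fit in a fixed enumeration, or a default pair of profiles if there is none. The *local rule* is
$$r_W(x,y)=\operatorname{sign}\big(y-\tfrac12(g_+(c)+g_-(c))\big),\qquad x\in c.$$
The *accuracy* of a rule $r$ on a set $S$ is $\mathbb P(r(x,y)=z\mid x\in S)$ for a fresh point.

Call $W$ *good* if all its cells are nonempty and satisfy $\|\hat F_c-F_c\|_\infty\le\eta$. The Dvoretzky–Kiefer–Wolfowitz inequality [11] bounds the failure probability for a cell with $n_c$ points by $2e^{-2n_c\eta^2}$. So a window of fixed size is good with probability $1-o(1)$ whenever $N\to\infty$.

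**Theorem 5.2.** *If $W$ is good, there is a sign $\xi_W$ such that:*

1. *$|f_j(c)-g_{\xi_Wj}(c)|<\rho$ whenever source $j$ is present in $c\subseteq W$;*
2. *$\xi_Wr_W$ has accuracy at least $\Phi(s/2)-(1+s)\rho$ on every cell of $W$;*
3. *$\xi_W=+1$ if $W$ is mixed.*

*Proof.* See Appendix C. □

Thus, when $m=1$ and $M\ll n\le(1-\varepsilon)n^*$, almost every window can be clustered up to a sign, yet no agglomeration of the results beats guessing.

## 6 Detecting switches

Let $m=1$ and fix $\gamma\in(0,1/5)$. Fix any $\theta>0$ small enough that
$$6\theta<\min\{\Phi(s/2)-\tfrac12,\ 1-\Phi(s/2)\},\qquad \frac12\int_\theta^{1-\theta}\kappa\ge(1-\gamma/2)I.\tag{4}$$
Call a window *contested* if each source has average weight at least $2\theta$ on it.

Given a finite set $\Psi$ of functions and a sample of size $n_1$, put $N_1=n_1/M$ and
$$T_W=\inf_{g}\ \sum_{c\subseteq W}\ \max_{\psi\in\Psi}\ \frac1{N_1}\sum_{i:\,x_i\in c}\psi(y_i-g(c)),$$
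where $g$ ranges over profiles on $W$. We *flag* $W$ if $T_W\ge(1-2\gamma)I$.

**Theorem 6.1.** *There are an integer $B$, a finite set $\Psi$, and parameters $\rho\le\theta/(1+s)$, $\eta$, $h$ as in Section 5, all depending only on $(s,\gamma,\theta)$, such that every window $W$ of length $2B$ satisfies:*

1. *if $W$ is not mixed, it is flagged with probability at most $|\Psi|^{2B/h}e^{-(1-3\gamma)IN_1}$;*
2. *if $W$ is contested, it is flagged with probability $1-o(1)$ as $N_1\to\infty$.*

*Proof.* See Appendix D. □

The exponent $I$ in the first statement is the cost of the switch in Section 4. This is why the two bounds meet.

## 7 Local community agglomeration

### 7.1 One feature

Use the first $\ell$ points as labeled points and the next $n_1=\lfloor(1-\gamma)n\rfloor$ for flagging. Use the rest for local fits.

Put $k=\max\{1,\lfloor\ell/\Lambda\rfloor\}$ and $J=\lfloor M/(kB)\rfloor$. Starting at $0$, lay out $k$ consecutive segments, each made of blocks $U_1,\dots,U_J$ of length $B$. Within a segment let $W_i=U_i\cup U_{i+1}$. Define a rule $\hat r$ on $U_i$ as follows.

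1. The *anchor* is the first flagged $W_a$ with $a\ge i$, and its *near block* is $U_a$. If there is none, the anchor is the last flagged $W_a$ with $a<i$, and its near block is $U_{a+1}$.
2. If the near block is $U_i$, use the anchor's local rule.
3. If it is another block, give all of $U_i$ the label that the anchor's local rule assigns most often on the near block. Frequencies are computed from the $\hat F_c$, with equal weight for each cell.
4. If the segment has no flag, output $+1$.

Finally, if $k\ge2$, multiply $\hat r$ on each segment by the sign that agrees best with the labeled points in it.

### 7.2 Several features

Put $k=\lfloor M\rfloor-1$. For $v$ in the grid graph $[k]^m$, compute a fit $g^v$ on $W_v=\prod_i[v_i-1,v_i+1]$. For two pairs of profiles, define
$$\Delta(g,g';c)=\min\{g_+(c)-g'_-(c),\ g'_+(c)-g_-(c)\}.$$
For each grid edge $vv'$, fix a cell $c$ common to both windows and put $Y_{vv'}=\operatorname{sign}(\Delta(g^v,g^{v'};c)-\frac12)$. Choose signs $\hat\xi_v$ that maximize the number of *satisfied* edges, meaning those with $\hat\xi_v\hat\xi_{v'}=Y_{vv'}$. Use the rule $\hat\xi_vr_{W_v}$ on the unit cube $\prod_i[v_i-1,v_i]$.

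Both algorithms set $\hat r=+1$ on the leftover part of $X$, which has probability $o(1)$. They output $\hat z_i=\hat r(x_i,y_i)$.

## 8 Discussion

With one feature, the limit on clustering training data is set by agglomeration, and it equals the limit on detecting the cheapest switch of source. With more features, an algorithm can route around unreliable windows.

Three questions remain open. Can the threshold of Theorem 3.1 be reached from a similarity graph and the attributes alone? What happens when $\sigma$ is unknown, or when $s\to0$ jointly with $M\to\infty$? For $m\ge2$, does $\mathcal A$ tend to $1/2$ when $N$ is a small constant?

## A Analysis of the switching cost

Write $\bar\psi(a)=\int\psi\varphi_a$ and $\lambda_t=\log(p_{t,w(t)}/\varphi_0)$.

**Lemma A.1.** *The minimizer $w(t)$ is unique, and $w$ and $\kappa$ are continuous. We have $w(0)=1$, $w(1)=0$ and $\kappa(0)=\kappa(1)=0$. For $0<t<1$, we have $\kappa(t)>0$, the function $\lambda_t$ is convex and tends to $+\infty$ at $\pm\infty$, and*
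$$\bar\lambda_t(a)\ge\kappa(t)\quad\text{for all }a\notin(t-1,t).\tag{5}$$

*Proof.* The divergence is jointly continuous in $(t,w)$ and strictly convex in $w$. This gives uniqueness and continuity. It vanishes at $(0,1)$ and $(1,0)$. For $0<t<1$ it is positive, because $p_{t,w}\ne\varphi_0$.

Its derivative in $w$ is $\int(\varphi_t-\varphi_{t-1})\log(p_{t,w}/\varphi_0)$. For $0<t<1$ this equals $s^2(t-1)<0$ at $w=0$ and $s^2t>0$ at $w=1$. So $w(t)$ is interior, and $\bar\lambda_t(t)=\bar\lambda_t(t-1)$. The weighted average of these two numbers is $\kappa(t)$, so both equal $\kappa(t)$.

Now $e^{\lambda_t}$ is a sum of two exponentials whose slopes have opposite signs. Hence $\lambda_t$ is convex and tends to $+\infty$ at both ends. Then $\bar\lambda_t$ is convex too, and (5) follows. □

*Proof of Proposition 3.2.* Taking $w\in\{0,1\}$ gives $\kappa(t)\le\frac{s^2}2\min\{t,1-t\}^2$. The divergence of a two-component mixture equals the average divergence of its components minus a mutual information, which is at most $\log2$. So this upper bound is tight within $\log 2$. Integration gives the second claim.

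For the first claim, multiply the responses by $s$ and put $v=t(1-t)$. With $w=1-t$, the likelihood ratio is $r(y)=\mathbb E\,e^{sUy-s^2U^2/2}$, where $U\in\{t,t-1\}$ has mean $0$ and variance $v$. By Taylor's theorem,
$$r-1=\tfrac12s^2v(y^2-1)+O(s^3)\quad\text{in }L^3(\mathcal N(0,1)),$$
uniformly in $t$. Since $r\log r\le(r-1)+\frac12(r-1)^2+|r-1|^3$, we get $\kappa(t)\le s^4v^2/4+O(s^5)$.

For general $w$, the mixture has mean $\mu=s(w-1+t)$ and variance $1+V$, where $V=s^2w(1-w)$. Gaussians maximize entropy at a given variance, so the divergence is at least $\frac12(\mu^2+V-\log(1+V))$. At the minimizer, the upper bound forces $\mu=O(s^2)$. Hence $V=s^2v+O(s^3)$ and $\kappa(t)\ge s^4v^2/4-O(s^5)$. Finally, $\int_0^1v^2\,dt=1/30$. □

## B Analysis of the lower bounds

*Proof of Lemma 4.1.* Let $n_S$ be the number of features in region $S$. Help the algorithm by answering each query with all labels in that region.

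Given $D$, the label vectors of different regions are independent. Condition further on the algorithm's randomness and on all answers. Then $\hat z$ is fixed, and the unqueried label vectors remain independent with unchanged laws.

The queried regions contribute at most $\sqrt\ell\,(\sum_Sn_S^2)^{1/2}$ to $|\sum_i\hat z_iz_i|$. The sum over the other regions has conditional mean at most $\sum_i|\beta_i|$ in absolute value, and conditional variance at most $\sum_Sn_S^2$. The claim follows from $\mathbb E\sum_Sn_S^2\le n+qn^2$. □

*Proof of Theorem 3.1(1).* Use the instances of Section 4, with the segments and the remainder as regions. Then $q\le R/M\le1/((\ell+1)\Lambda)$. By (1) and Lemma 4.1, it suffices to prove $\mathbb E|\beta_1|\to0$. We may condition on $x_1$ lying in the core of a given segment, so that $z_1=b$.

Let $\mathbb P_+$ be the law of the data given $b=+1$. For the rising slot with index $a$, put
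$$Z_a=\prod_{i:\,x_i\in\text{slot}}\exp\lambda_{t_i}(y_i-g_0(x_i)),$$
where $t_i$ is the value that $u(x_i)$ takes if this slot is used. Let $\bar Z$ be the average of the $Z_a$, and define $\bar Z'$ likewise for the falling slots. Under $\mathbb P_+$ and given the features, these $2K$ likelihood ratios are independent with mean $1$. The posterior odds of $b=-1$ are $\bar Z\bar Z'$. Therefore
$$\mathbb E|\beta_1|=\tfrac12\mathbb E_+|\bar Z\bar Z'-1|\le\tfrac12\mathbb E_+|\bar Z-1|+\tfrac12\mathbb E_+|\bar Z'-1|.$$

We bound the first term; the second is handled identically. Choose $\gamma>0$ with $NI\le(1-3\gamma)\Lambda$ eventually. Truncate each $Z_a$ at $K^{1-\gamma}$, so that the truncated variables have conditional second moment at most $K^{1-\gamma}$. This gives
$$\mathbb E_+|\bar Z-1|\le K^{-\gamma/2}+2\max_a\mathbb P_a(Z_a>K^{1-\gamma}),$$
where $\mathbb P_a$ has density $Z_a$ with respect to $\mathbb P_+$.

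Under $\mathbb P_a$, $\log Z_a$ is a sum of $n-1$ independent terms. Each has mean $\frac1{2M}\int_0^1\kappa=I/M$. Each has second moment $O(1/M)$, because $|\lambda_t(y)|\le s^2(|y|+1)$. Since $\log K\sim\Lambda$, we have $\log K^{1-\gamma}\ge(1-2\gamma)\Lambda$ eventually. Chebyshev's inequality bounds the probability by $O(N/\Lambda^2)=o(1)$. □

*Proof of necessity in Theorem 3.3.* Suppose that $N$ is bounded along a subsequence. Tile all but a fraction $o(1)$ of $X$ by cubes $S$ of side $2$, with independent fair signs $b_S$. Put $f=b_S\min\{\frac12,\operatorname{dist}(x,\partial S)\}$ on $S$, and $f=0$ elsewhere. Let $f_\pm=f\pm\frac12$ and $\pi_\pm=\frac12$.

Given the features, the optimal accuracy for $z_1$ is at most $\Phi(s/2)$, which is its value when $f$ is known. With probability bounded below, $x_1$ is alone in its cube and at distance at least $\frac12$ from the boundary. In that case $y_1$ is $(z_1+b_S)/2$ plus noise, and the optimal accuracy is $\frac12(\Phi(s)+\Phi(0))$. By strict concavity, this is less than $\Phi(s/2)$. Lemma 4.1 with $q=(2/M)^m$ gives $\limsup\mathcal A<\Phi(s/2)$ along the subsequence. □

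## C Analysis of the local fit

*Proof of Lemma 5.1.* Otherwise, take counterexamples with $\eta\to0$, translated so that $a=0$. Pass to vague subsequential limits $\mu,\nu$, which are finite measures. They satisfy $\mu(\{0\})\ge\rho$ and $\nu((-\rho,\rho))=0$.

For each bounded interval $S$, the function $a\mapsto\int_S\varphi_a$ is continuous and vanishes at infinity. Hence $\mu*\varphi_0=\nu*\varphi_0$. Taking Fourier transforms gives $\mu=\nu$, a contradiction. □

*Proof of Theorem 5.2.* By (3), the rounded sources with nearby rational weights form a fit, so a fit exists. In each cell, the chosen fit is within $5\eta$ of the mixture in (3). By Lemma 5.1, a source $j$ that is present in $c$ satisfies $|f_j(c)-g_{j'}(c)|<\rho$ for some $j'$.

If $j'=j$, the separation of both pairs gives $\Delta(f,g;c)>1-\rho$. If $j'=-j$, then $\Delta(f,g;c)<\rho$. Every cell has a present source, and $\Delta$ changes by at most $2h<1-2\rho$ between adjacent cells. So the same alternative holds throughout $W$, which proves statement 1.

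For a present source $j$ and $x\in c$, we have $|f_j(x)-g_{\xi_Wj}(c)|\le2\rho$. The threshold of $r_W$ is at distance at least $\frac12$ from $g_{\xi_Wj}(c)$. So $\xi_Wr_W$ is correct on this source with probability at least $\Phi(s(\frac12-2\rho))\ge\Phi(s/2)-s\rho$. A source that is not present costs at most $\rho$. This proves statement 2.

Suppose that $\xi_W=-1$. Then $g_+-f_+>1-\rho$ where source $+$ is present, and $g_+-f_+<-(1-\rho)$ where source $-$ is present. This difference also changes by at most $2h$ between adjacent cells. So $W$ is not mixed. □

## D Analysis of switch detection

Call a bounded function $\psi$ of bounded variation a *score* if $\int e^\psi\varphi_0\le1$.

**Lemma D.1.** *For every $\zeta>0$ there is a finite set of scores, containing $0$, with the following property. For each $t\in[0,1]$, some member satisfies $\bar\psi(a)\ge\kappa(t)-\zeta$ for all $a\notin(t-1,t)$.*

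*Proof.* For $0<t<1$, the function $\psi_H=\min\{\lambda_t,H\}$ is a score. It increases with $H$, and $\bar\psi_H(a)\to H$ as $|a|\to\infty$. So there is a compact interval outside which $\bar\psi_H\ge\kappa(t)$ for all $H\ge\kappa(t)+1$. On that interval, $\bar\psi_H\to\bar\lambda_t$ uniformly by Dini's theorem.

By (5), for large $H$ we get $\bar\psi_H\ge\kappa(t)-\zeta/2$ outside $(t-1,t)$. Since $\bar\psi_H$ is Lipschitz and $\kappa$ is continuous, this score works for all $t'$ near $t$. The score $0$ works near $t=0$ and $t=1$. Compactness finishes the proof. □

*Proof of Theorem 6.1.* We proceed in four steps.

**Step 1: Constants.** The function $Q(a)=\int_{|y|>1}\varphi_a$ is even and strictly increasing in $|a|$. Put $d=\theta(Q(\theta)-Q(0))>0$ and
$$\psi_*(y)=4d\,(\mathbf 1_{|y|>1}-Q(0))-2d^2.$$
This is a score by Hoeffding's lemma. Its mean is at least $2d^2$ under any mixture of the $\varphi_a$ that gives weight at least $\theta$ to $\{|a|\ge\theta\}$.

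Choose an integer $B\ge I/(4\theta d^2)$, and put $\zeta=\gamma I/(8B)$. Let $\Psi$ consist of $\psi_*$ and the scores from Lemma D.1. Below, $C$ depends only on $\Psi$ and $s$. We take $\rho$, and then $h$, sufficiently small.

**Step 2: False flags.** Suppose that $W$ is not mixed. Then some source $j$ has $\pi_j(c)>1-\rho$ in every cell. Given $x\in c$, the law of $y-f_j(c)$ is within $\rho+sh$ of $\varphi_0$ in total variation. So for any fixed choice of $\psi_c\in\Psi$,
$$\mathbb E\exp\sum_{c}\sum_{x_i\in c}\psi_c(y_i-f_j(c))\le\Big(1+\frac{2BC(\rho+h)}M\Big)^{n_1}\le e^{\gamma IN_1}.$$
Take $g=f_j$ in the definition of $T_W$. Markov's inequality and a union bound over the $|\Psi|^{2B/h}$ choices prove statement 1.

**Step 3: Every contested window costs $I$.** Let $W$ be contested and let $g$ be any profile. Put
$$G(c)=\max_{\psi\in\Psi}\sum_j\pi_j(c)\,\bar\psi(f_j(c)-g(c))\ge0.$$
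We claim that
$$h\sum_{c\subseteq W}G(c)\ge(1-\gamma)I.\tag{6}$$

Say that $c$ has *type* $j$ if $\pi_j(c)>1-\theta$ and $|f_j(c)-g(c)|<\theta$. At most one source is within $\theta$ of $g(c)$. So a cell without a type gives weight at least $\theta$ to sources at distance at least $\theta$ from $g(c)$, and has $G(c)\ge2d^2$. If at least a fraction $\theta$ of the cells have no type, then $h\sum_cG(c)\ge4B\theta d^2\ge I$.

Otherwise both types occur, since a missing type $j$ would give source $j$ average weight less than $2\theta$. Put $u(c)=f_+(c)-g(c)$. Then $u<\theta$ on cells of type $+$, and $u>1-\theta$ on cells of type $-$. Since $u$ moves in steps of at most $2h$, the intervals $[u(c)-h,u(c)+h]$ cover $[\theta,1-\theta]$.

Extend $\kappa$ by zero outside $[0,1]$, and let $\omega$ be its modulus of continuity. Because $f_-(c)-g(c)\le u(c)-1$, Lemma D.1 gives $G(c)\ge\kappa(u(c))-\zeta$. Hence
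$$h\sum_cG(c)\ge\frac12\int_\theta^{1-\theta}\kappa-2B(\zeta+\omega(h)).$$
By (4), this proves (6) for small $h$.

**Step 4: Sampling error.** The number of points in a cell is $(1+o_{\mathbb P}(1))hN_1$. Their empirical distribution function is uniformly within $sh+o_{\mathbb P}(1)$ of the mixture in (3). The scores have bounded variation, so
$$\sup_{a\in\mathbb R,\ \psi\in\Psi}\Big|\frac1{N_1}\sum_{x_i\in c}\psi(y_i-a)-h\sum_j\pi_j(c)\bar\psi(f_j(c)-a)\Big|\le Ch^2+o_{\mathbb P}(1).$$
Summing over the cells and using (6) gives $T_W\ge(1-\gamma)I-2BCh-o_{\mathbb P}(1)$. For small $h$, statement 2 follows. □

## E Analysis of agglomeration

On each cell, our rules are constant or of the form $\pm\operatorname{sign}(y-t)$. For such rules, the events $\{r(x,y)=z\}$ form a class of VC dimension $V=O(M^m)$. The expected maximal difference between empirical and true probabilities over such a class is $O(\sqrt{V/n})$ [6]. Here this is $O(N^{-1/2})$. Thus, when $N\to\infty$,
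$$\mathbb EA\ge\mathbb E\max_{\pm}\,(\text{accuracy of }\pm\hat r\text{ on }X)-o(1).\tag{7}$$

*Proof of Theorem 3.1(2).* Choose $\gamma$ with $(1-5\gamma)NI\ge\Lambda$ eventually. Take $\theta$ as in (4), and run the algorithm of Section 7.1 with the parameters of Theorem 6.1. For large $\Lambda$ we have $e^\Lambda\le M/k\le3\Lambda e^\Lambda$. Fix a segment.

**Step 1: A likely event.** For a block $U_i$, let $E_i$ be the event that:

- (a) every flagged window of the segment is mixed;
- (b) the first contested $W_a$ with $a\ge i$ and the last contested $W_a$ with $a<i$ are flagged, whenever they exist;
- (c) the anchor of $U_i$, if it exists, is good.

Eventually $(1-3\gamma)IN_1\ge(1-4\gamma)IN\ge(1+\gamma)\Lambda$. So by Theorem 6.1(1), condition (a) fails with probability $O(\Lambda e^{-\gamma\Lambda})$. Condition (b) concerns at most two windows, both determined by the instance, so Theorem 6.1(2) applies. The anchor is independent of the data used for fits, so (c) also fails with probability $o(1)$. Thus $\mathbb P(E_i)=1-o(1)$, uniformly in $i$.

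**Step 2: Accuracy on a block.** In an uncontested window, one source has average weight more than $1-4\theta$ on each of the two blocks. Call it *dominant*. Consecutive uncontested windows share a block, so they have the same dominant source.

Assume $E_i$. If there is an anchor, it is mixed and good. By Theorem 5.2, its local rule has accuracy at least $\Phi(s/2)-\theta$ on each cell, with no sign ambiguity. This settles the case in which the near block is $U_i$.

Suppose that the near block is another block. The windows linking it to $U_i$ are unflagged, so by (b) they are uncontested. Hence the two blocks have the same dominant source. On the near block, the local rule outputs this source with probability at least $\Phi(s/2)-5\theta$. Its empirical frequency is at least $\Phi(s/2)-6\theta>\frac12$. So $U_i$ receives its dominant label, and the accuracy is at least $1-4\theta\ge\Phi(s/2)$.

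If there is no anchor, the segment has no flag, and by (b) it has no contested window. Then a single source is dominant on every block.

Let $\xi$ be that source if the segment has no flag and no contested window, and let $\xi=+1$ otherwise. On $E_i$, the rule $\xi\hat r$ has accuracy at least $\Phi(s/2)-\theta$ on $U_i$. Apply Markov's inequality to the fraction of blocks for which $E_i$ fails. With probability $1-o(1)$, the rule $\xi\hat r$ has accuracy at least $\Phi(s/2)-2\theta>\frac12$ on the segment.

**Step 3: Aligning the segments.** If $k=1$, no alignment is needed. If $k\ge2$, the number of labeled points in the segment is binomial with mean at least $(1-o(1))\Lambda\to\infty$. These points are independent of the unaligned rule, so their vote selects $\xi$ with probability $1-o(1)$.

Averaging over segments and using (7) gives $\liminf\mathcal A\ge\Phi(s/2)-2\theta$. Let $\theta\to0$ and apply (2). □

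*Proof of sufficiency in Theorem 3.3.* Let $N\to\infty$. If $m=1$ and $\pi_\pm\ge c_0$, take $\rho\le c_0$ and use the local rules on unit intervals. Every window is mixed, so Theorem 5.2, (7) and (2) give the result as $\rho\to0$.

Now let $m\ge2$. Run the algorithm of Section 7.2 on the first $\min\{n,n'\}$ points, where $n'$ is an independent Poisson variable of mean $n/2$. Up to an event of probability $o(1)$, these points form a Poisson process. So we may treat windows with disjoint interiors as independent. Each window is bad (not good) with probability at most $p=o(1)$.

Put $\xi_v=\xi_{W_v}$ for good windows, and $\xi_v=+1$ for bad ones. Suppose that adjacent $v,v'$ are both good. Some source $j$ is present in their chosen common cell $c$, so $|g^v_{\xi_vj}(c)-g^{v'}_{\xi_{v'}j}(c)|<2\rho$. As in Appendix C, $\Delta>1-2\rho$ if $\xi_v=\xi_{v'}$, and $\Delta<2\rho$ otherwise. Hence $Y_{vv'}=\xi_v\xi_{v'}$.

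**A cut with many bad endpoints.** Put $\chi=\hat\xi\xi$, and fix any two vertices $v,v'$. Suppose that $\chi_v\ne\chi_{v'}$. The edges across which $\chi$ changes form a cut (the edge boundary of a vertex set) that separates $v$ from $v'$. Let $\Gamma$ be a minimal such cut inside it, and put $i=|\Gamma|$.

Every edge of $\Gamma$ with two good endpoints is unsatisfied. Flipping $\hat\xi$ on one side of $\Gamma$ changes the status of exactly the edges of $\Gamma$. By optimality of $\hat\xi$, at least $i/2$ of these edges therefore have a bad endpoint. So at least $i/(4m2^m)$ bad endpoints lie in one residue class modulo $2$, and their windows have disjoint interiors. For a fixed $\Gamma$, this has probability at most $4^ip^{\,i/(4m2^m)}$.

**Counting cuts.** Call two edges neighbors if they lie in a common unit square. Then $\Gamma$ is connected, by the following argument from [13]. Suppose that $\Gamma$ splits into two nonempty parts with no neighbors between them. Each part meets every square in an even number of edges. Squares generate the cycle space, so both parts are cuts. One of them separates $v$ from $v'$, which contradicts minimality.

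Hence the endpoints of $\Gamma$ lie in a box with at most $2i$ lattice points on each side. If $k>2i$, the complement of this box is connected because $m\ge2$, so the box contains $v$ or $v'$. Whether or not $k>2i$, the cut lies within $\ell_\infty$-distance $2i$ of $v$ or $v'$. The neighbor relation has bounded degree, so there are at most $C_m^i$ candidates for $\Gamma$, where $C_m$ depends only on $m$. Therefore
$$\mathbb P(\chi_v\ne\chi_{v'})\le\sum_{i\ge1}\big(4C_m\,p^{1/(4m2^m)}\big)^i=o(1),$$
uniformly in $v$ and $v'$.

Fix $v'$. All but an expected fraction $o(1)$ of the windows are good and have $\hat\xi_v=\chi_{v'}\xi_v$. Theorem 5.2 and (7) give $\liminf\mathcal A\ge\Phi(s/2)-(1+s)\rho$. Let $\rho\to0$ and apply (2). □
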